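# How Many Alternations Does a Rényi Projection Need? Tight Exponents for CRRA Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Gastpar showed that portfolio selection under Constant Relative Risk-Aversion (CRRA) utility is a Rényi projection. They compute it by alternating between a portfolio and an auxiliary law on market states. We determine what $T$ alternations can achieve when the portfolio step cannot hold the whole market. Fix a relative risk aversion $\rho>1$ and a target error $\varepsilon$ in certainty-equivalent growth rate.

- If the algorithm draws scenarios from auxiliary laws, the worst-case number of draws is $\varepsilon^{-1/(1-(1-1/\rho)^T)}$.
- If it may use arbitrary importance weights, the number is $\varepsilon^{-\max\{1,\rho/T\}}$.
- If it makes $T$ passes over the payoff matrix, the worst-case memory is $\varepsilon^{-\rho/T}$ bits.

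The lower bounds hold up to polylogarithmic factors, for randomized algorithms, on markets with $O(\log(1/\varepsilon))$ assets. The upper bounds hold on all finite markets, up to factors polynomial in the number of assets and in $\log(1/\varepsilon)$. For memory, these factors also involve the entry length and the logarithm of the number of states. Thus the auxiliary law has the optimal sampling exponent for one round and for no larger number of rounds.

## I. Introduction

An investor who maximizes expected utility rarely works with the whole market law at once. The law is usually available through a scenario generator, or as a table of scenarios that is read repeatedly. In both cases the investor alternates between gathering information at the current portfolio and improving that portfolio.

Yang and Gastpar [1] gave this alternation an information-theoretic form. They showed that CRRA portfolio selection is a Rényi projection whose order is the relative risk aversion $\rho$. The variational formula for Rényi divergence then assigns to each portfolio $\mathbf b$ an auxiliary law
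$$
r_{\mathbf b}(\mathbf x)\propto p(\mathbf x)\langle\mathbf b,\mathbf x\rangle^{1-\rho},
$$
which stresses the states in which $\mathbf b$ does badly. They prove that their exact alternating map is locally contractive at regular interior fixed points for $\rho<2$. They leave open both efficient implementations for $\rho\ge2$ and the effect of estimating $p$.

The closest antecedents treat one resource at a time. Cover's update [2] and its relatives [3] are analyzed with exact gradients. Sampling scenarios from a law adapted to the current decision goes back at least to Dantzig and Glynn [4], and Brenner and Amin [5] recently used adaptive tilts for robust optimization. Finite-sample bounds for portfolios, such as [6], [7], concern one i.i.d. sample under regularity assumptions. Pass–memory trade-offs are known for linear programming [8], [9]. None of these works says how many alternations a Rényi projection needs, or whether $r_{\mathbf b}$ is the right law to alternate with.

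We answer both questions for every $\rho>1$. Theorem 1 gives lower bounds in three models of access to the market, all from one family of markets. In these markets each improvement of the portfolio exposes it to a rarer crash, and the crash reveals the next improvement. Theorem 2 matches the three exponents with one algorithm. Corollary 1 quantifies how far the auxiliary law can be improved. On markets with $O(\log(1/\varepsilon))$ assets and with about $1/\varepsilon$ draws, it needs $\Theta(\log\log(1/\varepsilon))$ rounds, whereas the best importance weights need exactly $\lceil\rho\rceil$.

## II. Problem Formulation

### A. Notation

Throughout, $\rho>1$ is fixed and $\chi:=1-1/\rho$. The letters $c,C$ denote positive constants that depend only on $\rho$. Logarithms are natural unless a base is shown, and vector inequalities are coordinatewise. The portfolio simplex on $m$ assets is $\Delta^{m-1}$.

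### B. Preliminaries

A *market* is a law $p$ supported on $k$ nonzero payoff vectors in $\mathbb R_+^m$. For a portfolio $\mathbf b$, write
$$
w_{\mathbf b}(\mathbf x):=\langle\mathbf b,\mathbf x\rangle,\qquad
\Phi(\mathbf b):=\mathbb E_p\big[w_{\mathbf b}^{1-\rho}\big],\qquad
G(\mathbf b):=\frac{\log\Phi(\mathbf b)}{1-\rho}.
$$
Here $G$ is the certainty-equivalent growth rate, and the auxiliary law is $r_{\mathbf b}=p\,w_{\mathbf b}^{1-\rho}/\Phi(\mathbf b)$.

**Definition 1 (Accuracy).** A portfolio $\mathbf b$ is *$\varepsilon$-optimal* if $G(\mathbf b)\ge\max G-\varepsilon$.

By [1, Thm. 1], $G(\mathbf b)$ equals $-D_\rho(\tilde p\,\|\,\bar q_{\mathbf b})$ plus a term independent of $\mathbf b$. Here $\tilde p\propto p^{1/\rho}$, and $\bar q_{\mathbf b}$ is the normalized wealth on a symmetric covering set. An $\varepsilon$-optimal portfolio therefore solves the Rényi projection to additive error $\varepsilon$.

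**Definition 2 (Access Models).** An algorithm knows $m,\rho,\varepsilon$, may be randomized, and has unlimited computing time. After at most $T$ rounds it must output an $\varepsilon$-optimal portfolio with probability at least $2/3$.

- **(Aux)** In each round it lists portfolios with positive wealth in every state. It then receives an independent draw from $r_{\mathbf b}$ for each listed $\mathbf b$. It may also request draws from $p$. The cost is the worst-case total number of draws.
- **(Wgt)** In each round it lists functions $\phi:\mathbb R_+^m\to[0,\infty)$. For each it receives an independent draw from the law proportional to $p\phi$, or a blank if $p\phi\equiv0$. The cost is again the total number of draws.
- **(Pass)** In each round it reads the rows $(p(\mathbf x),\mathbf x)$ once, in a fixed order. Entries are ratios of $L$-bit integers, and $k,L$ are known. The cost is the number $S\ge1$ of bits kept from one row to the next. The output is computed from these bits.

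Model (Aux) is a special case of (Wgt), which also covers stratified and conditional sampling. Define
$$
\gamma_{\rm Aux}:=\frac1{1-\chi^T},\qquad
\gamma_{\rm Wgt}:=\max\Big\{1,\frac\rho T\Big\},\qquad
\gamma_{\rm Pass}:=\frac\rho T .
$$
All three are at most $\rho$. Below, $\gamma$ is the exponent of the model under discussion.

## III. Main Results

**Theorem 1 (Lower Bounds).** *For every $\rho>1$ there is $C$ such that the following holds for all $T\ge1$ and $0<\varepsilon\le1/C$. In each of the three models, an algorithm that succeeds on every market with $m,L,\log k\le C\log(1/\varepsilon)$ has cost at least*
$$
\varepsilon^{-\gamma}\big/\log^C(1/\varepsilon).
$$

**Theorem 2 (Matching Upper Bounds).** *For every $\rho>1$ there is $C$ such that the following holds for all $T\ge1$, $m\ge2$ and $0<\varepsilon\le1/C$. In (Aux) and (Wgt), some algorithm succeeds on every market with $m$ assets using at most*
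$$
\big(m\log(1/\varepsilon)\big)^C\varepsilon^{-\gamma}
$$
*draws. In (Pass), the same bound multiplied by $(L+\log k)^C$ holds for the memory.*

**Remark 1 (Interpretation of the exponents).** For $T=1$, all three exponents equal $\rho$. This gives the Rényi order a second operational meaning, as the exponent of the cost of a one-round solution. For $T\ge2$ we have $1-\chi^T<\min\{1,T/\rho\}$, so $\gamma_{\rm Aux}>\gamma_{\rm Wgt}$. For example, when $\rho=3$:

| $T$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\gamma_{\rm Aux}$ | $3$ | $9/5$ | $27/19$ | $81/65$ |
| $\gamma_{\rm Wgt}$ | $3$ | $3/2$ | $1$ | $1$ |
| $\gamma_{\rm Pass}$ | $3$ | $3/2$ | $1$ | $3/4$ |

**Corollary 1 (Number of Alternations).** *Fix $\rho>1$ and a sufficiently large constant $B$. On the class of markets in Theorem 1, as $\varepsilon\to0$, the least sufficient number of rounds is:*

1. *$(1+o(1))\dfrac{\log\log(1/\varepsilon)}{\log(\rho/(\rho-1))}$ in (Aux), with $\varepsilon^{-1}\log^B(1/\varepsilon)$ draws;*
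2. *exactly $\lceil\rho\rceil$ in (Wgt), with the same number of draws;*
3. *$\Theta\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ in (Pass), with $\log^B(1/\varepsilon)$ bits.*

*Proof.* In the first case, Theorem 1 forces $\chi^T\log(1/\varepsilon)=O(\log\log(1/\varepsilon))$. By Theorem 2, $\chi^T\log(1/\varepsilon)\le1$ suffices. In the second case, $\gamma_{\rm Wgt}=1$ exactly when $T\ge\rho$. In the third, Theorem 1 forces $\varepsilon^{-\rho/T}$ to be polylogarithmic, and by Theorem 2, $\varepsilon^{-\rho/T}\le\log(1/\varepsilon)$ suffices. ∎

**Remark 2 (Iterative methods).** One pass evaluates the objective, its gradient and its Hessian. The third lower bound therefore applies to Info-Proj EG [1], Cover's method and Newton's method, when they are run with polylogarithmic precision and each evaluation counts as a pass.

We now construct the hard markets. Let
$$
K:=\sup_{s\ge1}2^{-s}\sum_{j=1}^s\binom sj\Big(\frac sj\Big)^\rho,\qquad
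\eta:=\frac{4^{-\rho}}{2(K+2)} .
$$
The constant $K$ is finite. The terms with $j\ge s/4$ contribute at most $4^\rho$, and the others at most $s^\rho e^{-s/8}$.

**Definition 3 (Crash Chain).** Choose integers $s_0\ge\dots\ge s_T=1$. Put $s_{-1}=0$, $N_l=2^{s_{l-1}}$, $d=\sum_{l=0}^Ts_l$ and $\tau_{-1}=1$. For $l=0,\dots,T$, let $\delta_l$ and then $\pi_l$ be the largest integer powers of two such that
$$
N_l\delta_l^\rho\le\eta,\qquad \tau_l:=\pi_l\delta_l^{1-\rho}\le\eta\,\delta_l\tau_{l-1}.
$$
The hidden data are tables $f_l:\{0,1\}^{s_{l-1}}\to\{0,1\}^{s_l}$ for $l=0,\dots,T$. They define a path $u_l=f_l(u_{l-1})$, starting from the empty string $u_{-1}$ and ending in a bit $u_T$.

There are $2d$ assets $(l,i,z)$, with $0\le l\le T$, $i\in[s_l]$ and $z\in\{0,1\}$. The two assets with the same $(l,i)$ form a *pair*. The states are as follows. Probabilities are proportional to the weights, and unlisted payoffs are zero.

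- For each pair there is an *anchor* of weight $1$, in which both assets of the pair pay $1$.
- For each $l$, each $v\in\{0,1\}^{s_{l-1}}$ and each $i\in[s_l]$, there is a state $(l,v,i)$ of weight $\pi_l$. Asset $(l,i,f_l(v)_i)$ pays $2\delta_l$, and its partner pays $\delta_l$. Each asset $(l-1,j,1-v_j)$, $j\in[s_{l-1}]$, pays $1/s_{l-1}$. These states form *layer* $l$.

The definitions give
$$
\tfrac{\eta^2}4N_l^{-1/\rho}\tau_{l-1}\le\tau_l\le N_l^{-1/\rho}\tau_{l-1},\qquad
\pi_lN_l\le\eta\,\tau_l/\delta_l\le\eta^2\tau_{l-1}. \tag{1}
$$

The anchors force the investor to hold every pair. Suppose her holdings at level $l-1$ spell the string $v$. She then crashes in the states $(l,v,\cdot)$, and those states make her holdings at level $l$ spell $f_l(v)$. The next lemma, proved in Appendix A, makes this precise. Set
$$
\bar d:=1+\rho\log_2(1/\varepsilon),\qquad \bar\varepsilon:=4^{\rho+3}\,\bar d\,\varepsilon .
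$$

**Lemma 1 (Portfolios Follow the Path).** *If $\tau_T\ge\bar\varepsilon$, then $T<d\le\bar d$ and $L,\log k=O(\log(1/\varepsilon))$. Moreover, every $\varepsilon$-optimal portfolio holds strictly more of asset $(T,1,u_T)$ than of its partner.*

Finding $u_T$ is a pointer-chasing problem. The following bounds are of a standard type [11], [12], and Appendix B proves the versions we need.

**Lemma 2 (Pointer Chasing).** *Let the tables be independent and uniformly random. Suppose an algorithm outputs $u_T$ with probability at least $2/3$.*

*(a) Suppose it looks up table entries in $T$ batches, each chosen before its answers are seen. If it makes $n_l$ lookups in $f_l$ in expectation, then $\sum_{l=1}^Tn_l/N_l\ge1/3$.*

*(b) Suppose $N_1=\dots=N_T=N$, and the algorithm makes $T$ passes over $f_T,\dots,f_0$, in this order, with $S$ bits. Then $S\ge N/(18T^3)$. This holds even if its random string and its position in the stream are free.*

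*Proof of Theorem 1.* We may assume $\bar\varepsilon\le1$. In the sampling models, let $n$ be the number of draws.

**Step 1: a baseline for (Wgt) and (Aux).** Consider a two-horse race with unit payoffs and winning probabilities $(1\pm\theta)/2$. Take $\theta$ rational, of bit length $O(\log(1/\varepsilon))$, and between $2\rho\sqrt\varepsilon$ and $4\rho\sqrt\varepsilon$. The error of $\mathbf b$ is
$$
D_\rho(\tilde p\|\mathbf b)\ge D(\tilde p\|\mathbf b)\ge2(\tilde p_1-b_1)^2 .
$$
Also $|\tilde p_1-\frac12|=\frac12\tanh(\rho^{-1}\operatorname{artanh}\theta)\ge\theta/(2\rho)$. Hence an $\varepsilon$-optimal portfolio identifies the favorite.

For any weight $\phi$, exchanging the two horses' probabilities changes the likelihood of a draw by a factor $1+O(\theta)$. Each draw thus contributes $O(\theta^2)$ to the KL divergence between the two transcripts. The chain rule and Pinsker's inequality give
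$$
n\ge c/\varepsilon . \tag{2}
$$

**Step 2: (Pass).** Let $N$ be the largest power of two not exceeding $(\eta^2/4)^{2\rho}\bar\varepsilon^{-\rho/T}$. If $N<2$, the claimed bound is trivial. Otherwise take $N_1=\dots=N_T=N$. By (1),
$$
\tau_T\ge(\eta^2/4)^{T+1}N^{-T/\rho}\ge\bar\varepsilon .
$$
List the anchors first, followed by layers $T,\dots,0$. Lemmas 1 and 2(b) give $S\ge N/(18\bar d^{\,3})$, as claimed.

**Step 3: (Wgt).** By (2), we may assume $N\ge2$ in Step 2. On those markets, one pass simulates one round, as follows.

Attach an independent standard exponential variable to each combination of a draw and a state label. A draw with weight $\phi$ is the state that minimizes its variable divided by $p\phi$. The simulator stores the earlier draws and the current minimizers, and it recomputes everything else from the free random string.

Each stored state is described by a label and one table bit, so $S=O(n\log k)$. Step 2 and (2) together give the claim.

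**Step 4: simulating auxiliary draws.** We show that in any crash chain, a draw from $r_{\mathbf b}$ can be simulated by one batch of lookups. The expected number of lookups in $f_l$ will be at most $d\,\tau_{l-1}$.

Let $\mu>0$ be the smallest total holding of $\mathbf b$ in a pair. Let $v^*_j$ indicate the more heavily held asset of pair $(l-1,j)$. Whatever the tables are, the wealth in state $(l,v,i)$ is at least
$$
\underline w(l,v,i):=
\begin{cases}
\mu\,\delta_l,&v=v^*,\\[2pt]
\mu\,\operatorname{dist}(v,v^*)/(2s_{l-1}),&v\ne v^*,
\end{cases}
$$
where $\operatorname{dist}$ is Hamming distance.

Give that state the proposal weight $\pi_l\underline w^{1-\rho}$, and give each anchor its true weight $w_{\mathbf b}^{1-\rho}$. These weights do not depend on the tables. The anchors have total weight at least $\mu^{1-\rho}$. By (1), layer $l$ has total weight at most
$$
s_l\,\mu^{1-\rho}\big(\tau_l+2^{\rho-1}K\pi_lN_l\big)\le d\,\tau_{l-1}\,\mu^{1-\rho}. \tag{3}
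$$

Generate independent proposals until the first anchor appears, and look up all the table entries proposed. Accept each non-anchor with probability $(w_{\mathbf b}/\underline w)^{1-\rho}\le1$, accept the anchor surely, and return the first accepted state. This is exact rejection sampling from $r_{\mathbf b}$.

The expected number of proposals from layer $l$ equals its weight divided by the weight of the anchors. By (3), this is at most $d\,\tau_{l-1}$. A draw from $p$ obeys the same bound, because $s_l\pi_lN_l\le d\,\tau_{l-1}$.

**Step 5: (Aux).** Put $c_1=\eta^2/8$ and $A=(c_1^\rho/\bar\varepsilon)^{\gamma}$. Then
$$
A\ge c\,\varepsilon^{-\gamma}/\log^\rho(1/\varepsilon),\qquad c_1^\rho A^{\chi^T}=A\bar\varepsilon .
$$
If $A\bar\varepsilon<1$, then (2) gives $n\ge cA$. So assume $A\bar\varepsilon\ge1$.

For $l=1,\dots,T$, let $N_l$ be the smallest power of two that is at least $\max\{2,A\tau_{l-1}\}$. These numbers are nonincreasing, as Definition 3 requires. We claim that
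$$
A\tau_l\ge c_1^\rho A^{\chi^l}\ge1\qquad(0\le l\le T).
$$
The second inequality follows from $A\bar\varepsilon\ge1$. The first holds for $l=0$ by (1). If it holds for $l-1$, then $N_l\le2A\tau_{l-1}$, and (1) gives
$$
A\tau_l\ge c_1(A\tau_{l-1})^\chi\ge c_1^{1+\rho\chi}A^{\chi^l}=c_1^\rho A^{\chi^l}.
$$
This proves the claim. In particular $\tau_T\ge\bar\varepsilon$, so Lemma 1 applies.

By Step 4, the algorithm can be simulated by $T$ batches with $n_l\le n\,d\,\tau_{l-1}\le n\,d\,N_l/A$. Lemma 2(a) now gives $n\ge A/(3\bar d^{\,2})$. ∎

## IV. Matching Algorithms

Write $U\lesssim V$ for $U\le Cm^CV$. Fix an optimal portfolio $\mathbf b^\star$, and let
$$
e(\mathbf a):=\Phi(\mathbf a)/\Phi(\mathbf b^\star)-1 .
$$
This function is convex, and $G(\mathbf b^\star)-G(\mathbf a)\le e(\mathbf a)/(\rho-1)$. The algorithm maintains a portfolio together with a set that contains $\mathbf b^\star$.

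**Definition 4 (Localization).** Let $\mathbf b$ be a portfolio with positive coordinates, and let $Q\subseteq\Delta^{m-1}$ be compact and convex. Put
$$
y_{\mathbf a}:=w_{\mathbf a}/w_{\mathbf b},\qquad
\sigma(\mathbf x):=\max_{\mathbf a\in Q}\,(y_{\mathbf a}(\mathbf x)-1)^2 .
$$
The pair $(\mathbf b,Q)$ is a *$\kappa$-localization* if $\mathbf b^\star\in Q$ and
$$
\mathbf a\le2m\mathbf b\quad(\mathbf a\in Q),\qquad e(\mathbf b)\le\kappa,\qquad \mathbb E_{r_{\mathbf b}}[\sigma]\le\kappa .
$$

The uniform portfolio with $Q=\Delta^{m-1}$ is a $\kappa_0$-localization for $\kappa_0=m^{\rho+1}$.

A round draws $n$ states from the law proportional to $r_{\mathbf b}\psi$. It uses them to estimate $\Phi$ on the set $\delta\mathbf b+(1-\delta)Q$, in which a fraction $\delta$ stays in $\mathbf b$ as insurance. The three versions differ as follows. The quantity $V$ controls the sampling error.

| Model | Weight $\psi$ | Also computed | $V$ |
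|---|---|---|---|
| (Aux) | $1$ | nothing | $\delta^{1-\rho}$ |
| (Wgt) | $1+\sigma/\kappa$ | nothing | $1+\kappa\delta^{1-\rho}$ |
| (Pass) | $1+\sigma/\kappa$ | the gradient at $\mathbf b$ | $\kappa\delta^{1-\rho}$ |

The extra weight helps because the states in which some candidate can lose half its wealth, relative to $\mathbf b$, have auxiliary probability at most $4\kappa$. These states can be oversampled by a factor of order $1/\kappa$ at no cost to the others. Step 4 above shows that changing the portfolio in $r_{\mathbf b}$ cannot achieve this in general.

**Lemma 3 (One Round).** *There is $P=Cm^C\ge2$ with the following property. Let $\delta,\zeta\in(0,1/2]$ and $\Lambda=\log\frac1{\delta\zeta\min\{\kappa,1\}}$. Given a $\kappa$-localization, one round with $n$ sampled states produces, with probability at least $1-\zeta$, a $\kappa'$-localization with*
$$
\kappa'=P\,(\delta\kappa+V\Lambda/n).
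$$
*In (Pass), the round stores $n$ rows and $m+1$ floating-point numbers with $O(\Lambda+\log(nkm))$-bit mantissas. The new localization is a function of these and the old localization.*

The proof is in Appendix C.

*Proof of Theorem 2.* We may assume $T\le\lceil\log(1/\varepsilon)\rceil$, since further rounds change $\varepsilon^{-\gamma}$ by at most a constant factor. Let $R=\kappa_0/(\min\{1,\rho-1\}\varepsilon)$, and choose the targets
$$
\kappa_t=\kappa_0R^{-(1-\chi^t)/(1-\chi^T)}\ \ \text{in (Aux)},\qquad
\kappa_t=\kappa_0R^{-t/T}\ \ \text{otherwise}.
$$
In round $t$, take
$$
\zeta=\frac1{3T},\qquad \delta=\frac{\kappa_t}{2P\kappa_{t-1}},\qquad n=\lceil2PV\Lambda/\kappa_t\rceil .
$$
Then $\Lambda=O(\log(m/\varepsilon))$, and Lemma 3 turns a $\kappa_{t-1}$-localization into a $\kappa_t$-localization. With probability at least $2/3$ all rounds succeed, and the last portfolio is $\varepsilon$-optimal.

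It remains to bound $V/\kappa_t$. In (Aux), the identity $\rho(1-\chi^t)-(\rho-1)(1-\chi^{t-1})=1$ gives
$$
V/\kappa_t\lesssim\kappa_{t-1}^{\rho-1}/\kappa_t^\rho=R^{\gamma}/\kappa_0 .
$$
In (Wgt), $V/\kappa_t\lesssim1/\varepsilon+R^{\rho/T}$. In (Pass), $V/\kappa_t\lesssim R^{\rho/T}$. Each of these is $\lesssim\varepsilon^{-\gamma}$, because $\gamma\le\rho$.

In (Pass), we keep the data stored in all earlier passes and recompute $(\mathbf b,Q)$ from them when needed. This multiplies the memory by at most $T$. ∎

## V. Discussion

The two sampling models differ only in which tilts are allowed. Within (Aux), Theorem 1 covers every choice of portfolios and every way of processing the draws. The gap between the exponents is therefore a limitation of the auxiliary law itself.

The nearest memory bounds we know concern other problems. For exact linear programming with $k$ constraints, Assadi, Karpov and Zhang [9] use $O(mT)$ passes and about $k^{1/T}$ space in dimension $m$. They prove a lower bound of order $k^{1/(2T)}$ for $T$ passes in the plane. Li, Wang and Woodruff [10] obtain lower bounds polynomial in $1/\varepsilon$ for one-pass sketches of $\ell_p$ norms in logarithmic dimension. Here the upper and lower exponents agree for every $T$, and they depend on the utility.

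Several ingredients are borrowed. Pointer chasing is the usual source of round lower bounds [11], [12]. Schedules with geometrically converging exponents, and the resulting $\log\log$ number of rounds, appear in batched bandits [13], [14]. The algorithm combines fast rates for exp-concave losses [15], sensitivity sampling [16], barycentric spanners [17] and a gradient control variate [18].

The results have three limitations. We do not treat $\rho\le1$. We bound draws and memory rather than running time, and the polynomial in $m$, whose degree grows with $\rho$, is not claimed to be optimal. Finally, the hard markets have rare, deep crashes and a number of assets that grows with $1/\varepsilon$. Determining the exponents for a fixed number of assets, or for bounded payoff ratios, is a natural next question.

## Appendix A: Calculation for the Crash Chain

*Proof of Lemma 1.* By (1), $\prod_lN_l\le\tau_T^{-\rho}\le\varepsilon^{-\rho}$. Hence $T<d=1+\log_2\prod_lN_l\le\bar d$. Also $\delta_l\ge\tau_l\ge\varepsilon$ and $\pi_l\ge\varepsilon^\rho$. These facts give the bounds on $L$ and $\log k$.

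Call the assets $(l,i,(u_l)_i)$ *path assets*. Let $\mathbf b^\circ$ minimize $\Phi$ among portfolios supported on them, and put $w^\circ=w_{\mathbf b^\circ}$. Write $\pi(\mathbf x)$ for the weight of a state. For an asset $a$, set
$$
g_a=\sum_{\mathbf x}\pi(\mathbf x)\,x_a\,w^\circ(\mathbf x)^{-\rho},\qquad
\lambda=\sum_{\mathbf x}\pi(\mathbf x)\,w^\circ(\mathbf x)^{1-\rho}.
$$
The anchors force every path asset to have a positive holding. The first-order condition then gives $g_a=\lambda$ for every path asset. Let $\beta$ be the smallest of these holdings.

**Contributions of the layers.** Put $M_{l,i}(v)=\pi_l\,w^\circ(l,v,i)^{-\rho}$. For $v=u_{l-1}$, the wealth is $2\delta_l$ times the holding in pair $(l,i)$. For other $v$, it is at least $\beta\operatorname{dist}(v,u_{l-1})/s_{l-1}$. By (1),
$$
M_{l,i}(u_{l-1})\le\frac{\tau_l}{\delta_l}\beta^{-\rho},\qquad
\sum_{v\ne u_{l-1}}M_{l,i}(v)\le K\pi_lN_l\beta^{-\rho}\le K\eta\frac{\tau_l}{\delta_l}\beta^{-\rho}. \tag{4}
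$$
Consider an asset $a$ in pair $(l,i)$. Layer $l$ contributes at most $4\tau_l\beta^{-\rho}$ to $g_a$. Layer $l+1$, if it exists, contributes at most
$$
\frac{s_{l+1}}{s_l}\cdot\frac{2\tau_{l+1}}{\delta_{l+1}}\beta^{-\rho}\le2\eta\,\tau_l\beta^{-\rho}. \tag{5}
$$
Since $\tau_l\le\eta$, every path asset satisfies
$$
(b^\circ_a)^{-\rho}\le\lambda\le(b^\circ_a)^{-\rho}+6\eta\beta^{-\rho}.
$$
As $\eta\le1/12$, we obtain $\beta^{-\rho}\le\lambda\le2\beta^{-\rho}$. All path holdings therefore lie in $[\beta,2\beta]$, and $\beta\ge1/(2d)$.

**Comparing the two assets of a pair.** The anchor contributes equally to both assets of pair $(l,i)$. The state $(l,u_{l-1},i)$ favors the path asset by
$$
\delta_lM_{l,i}(u_{l-1})\ge4^{-\rho}\tau_l\beta^{-\rho}.
$$
By (4) and (5), all other states together favor its partner $a'$ by at most $(K+2)\eta\,\tau_l\beta^{-\rho}$. The choice of $\eta$ yields
$$
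1-g_{a'}/\lambda\ge4^{-\rho-1}\tau_l. \tag{6}
$$

**Near-optimal portfolios.** Let $\mathbf b$ be $\varepsilon$-optimal. Put $y=w_{\mathbf b}/w^\circ$ and $r=r_{\mathbf b^\circ}$. Jensen's inequality and the identity $\mathbb E_r[y]=\sum_ab_ag_a/\lambda$ give
$$
\varepsilon\ge G(\mathbf b^\circ)-G(\mathbf b)\ge-\mathbb E_r[\log y]
=\mathbb E_r[y-1-\log y]+\sum_ab_a\Big(1-\frac{g_a}\lambda\Big). \tag{7}
$$
All terms on the right are nonnegative. Also $\varepsilon\le4^{-\rho-3}\tau_T/d$ by hypothesis.

The anchor of the last pair has $r$-probability at least $2^{-\rho-1}\beta$. If $\mathbf b$ holds less than $\beta/2$ in that pair, then $y\le1/2$ on the anchor. The right side of (7) is then at least $2^{-\rho-1}\beta/6>\varepsilon$, a contradiction.

So $\mathbf b$ holds at least $\beta/2$ in the last pair. If the partner of $(T,1,u_T)$ carried at least half of this, (6) would make the right side of (7) at least $4^{-\rho-2}\beta\tau_T\ge2\varepsilon$. This is again a contradiction. ∎

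## Appendix B: Pointer Chasing

*Proof of Lemma 2(a).* Let $B_l$ be the event that entry $u_{l-1}$ of $f_l$ is looked up in one of the first $l$ batches. The event $B_0$ is empty.

Condition on the algorithm's randomness, on $f_0,\dots,f_{l-2}$, and on the answers to the first $l-1$ batches. This determines whether $B_{l-1}$ occurs, and it determines all lookups in the first $l$ batches. Outside $B_{l-1}$, the string $u_{l-1}$ is still uniform. Hence $\Pr(B_l\setminus B_{l-1})\le n_l/N_l$.

Outside $B_T$, the bit $u_T$ is uniform given the algorithm's view. Success therefore requires $\Pr(B_T)\ge1/3$, and summing over $l$ proves the claim. ∎

*Proof of Lemma 2(b).* By averaging, fix the algorithm's randomness. Record its memory after each table in each pass, and record $u_{t-1}$ at the end of pass $t$. Let $Z_t$ be the record after pass $t$, with $Z_0$ empty. Let $Y_t$ be the record just after $f_t$ is read in pass $t$.

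Each recorded item is a function of the earlier items and one table. Consequently the tables remain independent given any prefix of the record, and an item changes the conditional law only of its own table. In particular $I(f_t;Y_t)\le tS$, since only $t$ items of $Y_t$ depend on $f_t$.

Let $\alpha_t$ be the expected total variation distance between the law of $u_t$ given $Z_t$ and the uniform law. Then $\alpha_0=0$.

Passing from $Z_{t-1}$ to $Y_t$ involves only $f_T,\dots,f_t$. So, given $Y_t$, the string $u_{t-1}$ is independent of $f_t$ and has expected distance $\alpha_{t-1}$ from uniform. Passing from $Y_t$ to $Z_t$ involves only $f_{t-1},\dots,f_0$, and it leaves the law of $f_t$ unchanged. Therefore
$$
\alpha_t\le\alpha_{t-1}+\frac1N\sum_v\mathbb E\,\big\|\operatorname{Law}(f_t(v)\mid Y_t)-\mathrm{Unif}\big\|_{\rm TV}
\le\alpha_{t-1}+\sqrt{\frac{tS}{2N}} .
$$
The last step uses Pinsker's inequality, Jensen's inequality, and $\sum_vI(f_t(v);Y_t)\le I(f_t;Y_t)$, which holds because the entries are independent.

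Success requires $\alpha_T\ge1/6$. Since $\alpha_T\le T\sqrt{TS/(2N)}$, we get $S\ge N/(18T^3)$. ∎

## Appendix C: Analysis of One Round

This appendix proves Lemma 3. Write $\mathbf a^\delta=\delta\mathbf b+(1-\delta)\mathbf a$ and $\mathcal D=\{\mathbf a^\delta:\mathbf a\in Q\}$. For $\mathbf a\in\mathcal D$, we have $\delta\le y_{\mathbf a}\le2m$ and $(y_{\mathbf a}-1)^2\le\sigma$.

### A. The Estimated Objective

Let $Z=\mathbb E_{r_{\mathbf b}}[\psi]\in[1,2]$, and let $\nu=r_{\mathbf b}\psi/Z$ be the sampling law. Define
$$
F(\mathbf a):=\mathbb E_\nu\big[y_{\mathbf a}^{1-\rho}/\psi\big]=\omega\,(1+e(\mathbf a)),\qquad
\omega:=\frac{\Phi(\mathbf b^\star)}{Z\,\Phi(\mathbf b)} .
$$
Since $\mathbf b^\star\le2m\mathbf b$, we have $1\le1/\omega\lesssim1$.

In (Aux) and (Wgt), set $h(y)=y^{1-\rho}/\psi$. In (Pass), set
$$
h(y)=\big(y^{1-\rho}-1+(\rho-1)(y-1)\big)/\psi .
$$
In every case, $F(\mathbf a)$ is $\mathbb E_\nu[h(y_{\mathbf a})]$ plus an affine function of $\mathbf a$. The affine function is zero in the first two cases. Let $\widehat F$ be obtained by replacing $\mathbb E_\nu[h]$ with its sample mean. It is convex.

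We claim that there is a known $U\lesssim V$ such that, in every state and for all values $y=y_{\mathbf a}$ with $\mathbf a\in\mathcal D$,
$$
0\le h\le U,\qquad (h')^2\le U h'' . \tag{8}
$$

- In (Aux) and (Wgt), both $h$ and $(h')^2/h''$ are at most $y^{1-\rho}/\psi$. This settles (Aux).
- In (Wgt), if $\sigma\le1/4$, then $y\ge1/2$ and this bound is at most $2^{\rho-1}$. Otherwise $\psi\ge1/(4\kappa)$, and the bound is at most $4\kappa\delta^{1-\rho}$.
- In (Pass), both quantities are $\lesssim\delta^{1-\rho}(y-1)^2/\psi\le\kappa\delta^{1-\rho}$. For $y\le1/2$, this holds because both are at most $y^{1-\rho}/\psi$. For $y\in[1/2,2m]$, it follows from $h(1)=h'(1)=0$ and $1\lesssim\psi h''\le C$.

### B. Uniform Accuracy

Let $\mathbf a^\circ$ minimize $F$ on $\mathcal D$. For $\mathbf a\in\mathcal D$, put
$$
\Gamma(\mathbf a)=F(\mathbf a)-F(\mathbf a^\circ),\qquad H=h(y_{\mathbf a})-h(y_{\mathbf a^\circ}).
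$$
By (8), $e^{-h/U}$ is concave and $|H|\le U$. Hence
$$
\frac{h(y_{\mathbf a})+h(y_{\mathbf a^\circ})}2-h\Big(\frac{y_{\mathbf a}+y_{\mathbf a^\circ}}2\Big)\ge U\log\cosh\frac H{2U}\ge\frac{H^2}{10U}.
$$
Take expectations. The affine part of $F$ cancels, and the midpoint lies in $\mathcal D$. This gives $\mathbb E_\nu[H^2]\le5U\,\Gamma(\mathbf a)$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, the sample mean of $H$ is within $\Gamma(\mathbf a)/2+7Ux/n$ of its expectation.

In the coordinates $a_i/b_i\in[\delta,2m]$, both $F$ and $\widehat F$ are $C\delta^{-\rho}$-Lipschitz for the maximum norm. A net of $\mathcal D$ with mesh $\delta^{\rho+1}\min\{\kappa,1\}$ can be chosen with log-cardinality $\lesssim\Lambda$. A union bound over the net shows that, with probability at least $1-\zeta/2$,
$$
\big|\widehat F(\mathbf a)-\widehat F(\mathbf a^\circ)-\Gamma(\mathbf a)\big|\le\tfrac12\Gamma(\mathbf a)+E\qquad\text{for all }\mathbf a\in\mathcal D. \tag{9}
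$$
Here $E$ is a known number with $\delta\kappa\le E\lesssim\delta\kappa+V\Lambda/n$.

### C. Implementation in One Pass

In (Pass), the sample is obtained from $n$ independent weighted reservoirs. These need the running sum of $p\,w_{\mathbf b}^{1-\rho}\psi$. Up to an irrelevant constant, the affine part of $F$ is
$$
(1-\rho)\sum_i\frac{a_i}{b_i}\,\mathbb E_\nu\Big[\frac{b_ix_i}{w_{\mathbf b}\,\psi}\Big].
$$
This needs $m$ further running sums, and the $m$ expectations add up to at most $1$.

Keep all sums to relative error $\iota$. The law of the sample then changes by $O(nk\iota)$ in total variation, and the affine part changes by at most $Cm\iota$ on $\mathcal D$. Mantissas of $O(\Lambda+\log(nkm))$ bits make these errors at most $\zeta/2$ and $\delta\kappa$, respectively. The second error is absorbed into $E$. Thus (9) holds with probability at least $1-\zeta$ in all three models.

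### D. The New Localization

Put $\widehat\Gamma=\widehat F-\min_{\mathcal D}\widehat F$. On the event (9),
$$
\tfrac12\Gamma-E\le\widehat\Gamma\le\tfrac32\Gamma+2E .
$$
Define the compact convex set
$$
Q'=\{\mathbf a\in Q:\widehat\Gamma(\mathbf a^\delta)\le4E\}.
$$
By convexity, $e((\mathbf b^\star)^\delta)\le\delta\kappa\le E$. Hence $\mathbf b^\star\in Q'$ and $e(\mathbf a^\circ)\le E$. For every $\mathbf a\in Q'$ we have $\Gamma(\mathbf a^\delta)\le10E$, and so $e(\mathbf a^\delta)\lesssim E$.

For each coordinate, choose a point of $Q'$ that maximizes it. Let $\mathbf c\in Q'$ be the average of these $m$ points, and put $\mathbf b'=\mathbf c^\delta$. Then $\mathbf b'$ has positive coordinates and $e(\mathbf b')\lesssim E$. Also $\mathbf a\le m\mathbf c\le2m\mathbf b'$ for all $\mathbf a\in Q'$.

It remains to verify the last condition of Definition 4. Write $y'_{\mathbf a}=w_{\mathbf a}/w_{\mathbf b'}$. The second derivative of $y^{1-\rho}$ is at least $c\,m^{-\rho-1}$ on $(0,2m]$. Hence every portfolio $\mathbf a\le2m\mathbf b'$ satisfies
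$$
\mathbb E_{r_{\mathbf b'}}\big[(y'_{\mathbf a}-1)^2\big]
\lesssim\frac{\frac12\Phi(\mathbf a)+\frac12\Phi(\mathbf b')-\Phi\big(\frac{\mathbf a+\mathbf b'}2\big)}{\Phi(\mathbf b')}
\le\frac{e(\mathbf a)+e(\mathbf b')}2 . \tag{10}
$$

Now let $\mathbf a\in Q'$. Both $\mathbf a^\delta$ and $\mathbf a^{2\delta}$ are at most $2m\mathbf b'$. The portfolio $\mathbf a^{2\delta}$ is a mixture of $\mathbf a^\delta$ and $\mathbf b$, with weight at most $2\delta$ on $\mathbf b$. So $e(\mathbf a^{2\delta})\lesssim E$. Apply (10) to both portfolios and use $\mathbf a=2\mathbf a^\delta-\mathbf a^{2\delta}$. This gives
$$
\mathbb E_{r_{\mathbf b'}}\big[(y'_{\mathbf a}-1)^2\big]\lesssim E\qquad(\mathbf a\in Q').
$$

Finally, choose $\mathbf a_1,\dots,\mathbf a_j\in Q'$, with $j\le m$, so that the vectors $\mathbf a_i-\mathbf b'$ form a basis of maximal volume for the span of $Q'-\mathbf b'$. By Cramer's rule, every vector in $Q'-\mathbf b'$ has coefficients in $[-1,1]$ in this basis. Therefore
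$$
\mathbb E_{r_{\mathbf b'}}\Big[\max_{\mathbf a\in Q'}(y'_{\mathbf a}-1)^2\Big]
\le m\sum_{i=1}^j\mathbb E_{r_{\mathbf b'}}\big[(y'_{\mathbf a_i}-1)^2\big]\lesssim E .
$$
Thus $(\mathbf b',Q')$ is a $\kappa'$-localization with $\kappa'\lesssim E$, which proves Lemma 3. ∎
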